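# CONVEX ANALYTIC SETS AND EXACT DUALITY FOR INFINITE LINEAR PROGRAMMES

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** A duality theory for a class of linear programmes is exact if it yields their values without any regularity condition. For finite programmes the ordinary dual does this. Duffin **(8)** and Kretschmer **(14)** found that in infinite dimensions one must pass to a limit. Kretschmer recovered the value from *nets* of approximately feasible dual vectors, and he gave a Volterra inequality for which the ordinary dual produces the wrong number.

For cones of finite dimension the limit has since been removed, by facial reduction **(6)** and by extended duals **(16; 20)**. The duality theorems for Bellman's continuous programmes **(4)**, on the other hand, rest on conditions of sign, boundedness, closedness, or interior **(2; 15; 21; 22)**. It is natural to ask whether an exact theory without nets is possible for these, and more generally for programmes over a given cone.

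We approach this question by determining how the value can depend on finitely many parameters in the right-hand side. The principal result concerns the problem

$$\text{minimize } \int_0^1 a(t)g(t)\,dt \quad\text{subject to}\quad g\geqslant 0,\quad x'=b(t)g,\quad x(0)=0,\quad c(t)\cdot x(t)\geqslant z(t).\tag{1}$$

It has one control, one state constraint, finitely many state variables, and $C^\infty$ data. We prove that *if the controls are integrable, or if they are continuous, then the attainable sets of such systems are precisely the convex analytic (Suslin) sets*, up to adjoining zero coordinates. The value functions are precisely the functions whose strict epigraphs are convex and analytic. For controls in $L_q$, $1<q\leqslant\infty$, the same statements hold with "$F_\sigma$" in place of "analytic."

With integrable or continuous controls, therefore, the attainable set and the value function need not be Borel. It follows that (1) has no exact dual and no theorem of the alternative, linear or not, whose variables range over a standard Borel space and whose conditions are Borel. We also settle the question for an arbitrary closed convex cone in a separable Banach space paired with its dual. Either the part of the cone in the unit ball is weakly compact, and sequences can replace nets, or all the above value functions occur and no exact theory of this kind exists.

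The closest earlier results known to me are the following. Zălinescu **(23)** found a programme in Hilbert space whose value function is not lower semicontinuous at any point of its domain. Attainable sets which are not closed appear in **(18)**. Value functions which are not Borel are familiar in dynamic programming with general Borel data **(5)**. Kaufman **(10)** showed that every non-reflexive separable space can be renormed so that its norm-attaining functionals form a non-Borel set. Ostrovskii **(17)** constructed, in the duals of non-reflexive spaces, convex sets whose weak-star closures require any prescribed countable successor number of sequential steps. The use of non-Borel sets to exclude a characterization follows the work of Kaufman and Solovay on sets of uniqueness **(12)**. The main difficulty here is to produce every convex analytic set with a finite-dimensional state.

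Section 2 collects lemmas on convex sets. Section 3 treats general cones, and § 4 treats problem (1). Section 5 gives an example with constant coefficients and a consequence for the set of duality gaps. The data in § 4 are not real-analytic, and nothing is asserted about that case.

**2. Preliminary lemmas.** All spaces are real, convex cones contain $0$, and "smooth" means $C^\infty$. The non-negative reals are denoted by $R_+$, and $|p|$ is the sum of the absolute values of the coordinates of $p\in R^n$.

Let $\mathcal N$ be the space of infinite sequences of natural numbers. Let $\mathrm{Seq}$ be the set of finite sequences, $|s|$ the length of $s\in\mathrm{Seq}$, and $\mathcal N_s$ the set of elements of $\mathcal N$ which extend $s$. A subset of a Polish space is *analytic* if it is empty or a continuous image of $\mathcal N$. The notion depends only on the Borel structure. We use the following facts from **(11**, §§ 2, 14, 27**)**.

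Borel sets are analytic. The analytic sets are closed under countable unions, countable intersections, and images and inverse images by Borel maps. An analytic set whose complement is analytic is Borel, and every uncountable Polish space has an analytic subset which is not Borel. A *tree* is a subset of $\mathrm{Seq}$ closed under initial segments. In the *Kleene–Brouwer order*, $s$ precedes $t$ if $s$ properly extends $t$, or if $s$ is smaller at the first place where they differ. This linear order well-orders a tree if and only if the tree has no infinite branch. The trees without infinite branches form a non-analytic subset of $\{0,1\}^{\mathrm{Seq}}$.

The first two lemmas are known; for the second compare **(13)**.

LEMMA 1. *If an integrable function on a probability space takes its values in a convex set $S\subset R^n$, then its mean belongs to $S$.*

*Proof.* Assume that the mean is $0$ and use induction on $n$, the case $n=0$ being trivial. If $0\notin S$, some non-zero linear form is non-negative on $S$. The function then takes almost all its values in the intersection of $S$ with the kernel of this form. The induction hypothesis gives $0\in S$, a contradiction.

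LEMMA 2. *Every convex $F_\sigma$ set $S\subset R^n$ is the projection of a closed convex subset of $R^n\times R_+$.*

*Proof.* We may assume that $S$ is the union of non-empty compact convex sets $S_1,S_2,\ldots$. Put $r_j=j(1+\max_{S_j}|p|)$. Consider the points $(\sum\lambda_jp_j,r)$ for which $p_j\in S_j$, $\lambda_j\geqslant0$, $\sum\lambda_j=1$, and $\sum\lambda_jr_j\leqslant r$. They form a convex set, whose projection is $S$ by Lemma 1. Since $\sum_{j>k}\lambda_j(1+|p_j|)\leqslant r/k$, a diagonal argument and Fatou's lemma show that the set is closed.

If $K\subset R^m$ is a convex cone and $u\in K$, put

$$F_K(u)=\{v\in K;\ u-\epsilon v\in K\text{ for some }\epsilon>0\},\qquad L_K(u)=F_K(u)-F_K(u).$$

Thus $F_K(u)$ is the smallest face of $K$ containing $u$, and $L_K(u)$ is its span. If $v\in F_K(u)$ then $F_K(v)\subset F_K(u)$. The identity $u-\epsilon(v_1-v_2)=(u-\epsilon v_1)+\epsilon v_2$ shows that

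$$K\cap L_K(u)=F_K(u),\tag{2}$$

and also that $F_K(u)$ is a neighbourhood of $u$ in $L_K(u)$.

The next lemma recovers an arbitrary convex cone in finitely many steps. Its dimension count is that of facial reduction **(6)**.

LEMMA 3. *Let $S\subset R^m_+$ be a convex cone. For a convex cone $K$ with $S\subset K\subset R^m_+$ put*

$$K'=\{u\in K;\ u\in\overline{S\cap F_K(u)}\}.$$

*Then $K'$ is a convex cone containing $S$. If $K_0=R^m_+$ and $K_{j+1}=K_j'$, then $K_m=S$.*

*Proof.* Clearly $S\subset K'$, and $K'$ is closed under multiplication by positive numbers. If $u,v\in K'$, then $F_K(u+v)$ contains $F_K(u)$ and $F_K(v)$. Hence the convex cone $\overline{S\cap F_K(u+v)}$ contains $u$ and $v$, and so $u+v\in K'$.

Let $u\in K'\setminus S$ and $L=L_K(u)$. We claim that $L_{K'}(u)$ is a proper subspace of $L$. Otherwise $K'$ contains a neighbourhood of $u$ in $L$. By (2), each point $v$ of this neighbourhood lies in $F_K(u)$, so that $v\in\overline{S\cap F_K(v)}\subset\overline{S\cap L}$. A convex subset of $L$ has the same interior as its closure. Hence $u\in S$, a contradiction.

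Consequently a point $u\in K_m\setminus S$ would satisfy $L_{K_m}(u)=\{0\}$. This is impossible, since $u$ belongs to that space and $0\in S$.

The following lemma goes back to D. P. and V. D. Milman; see **(7)**.

LEMMA 4. *Let $P$ be a closed convex cone in a Banach space $X$ with closed unit ball $B$, and suppose that $P\cap B$ is not weakly compact. Then some bounded linear map $T:l_1\to X$ carries the positive cone $l_1^+$ homeomorphically onto a closed subcone of $P$. Moreover, each coordinate of $\lambda\in l_1$ is a continuous linear functional of $T\lambda$.*

*Proof.* The weak-star closure of $P\cap B$ in $X^{**}$ contains a point $\xi\notin X$. Choose $f\in X^*$ with $\xi(f)>1$. The set $\{x\in P\cap B;\ f(x)>1\}$ is bounded, bounded away from $0$, and not relatively weakly compact. By the Kadec–Pełczyński theorem **(1**, Theorem 1.5.6**)**, every such set contains a basic sequence. After rescaling we have a bounded basic sequence $\{e_k\}\subset P$ with $f(e_k)=1$.

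Put $T\lambda=\sum\lambda_ke_k$, and extend the coordinate functionals to $X$. If $\sum\lambda_ke_k$ converges and all $\lambda_k\geqslant0$, then applying $f$ gives $\lambda\in l_1$. Hence $T(l_1^+)$ is the set of elements of the closed span with non-negative coordinates, and it is closed. Convergence in this cone implies convergence of each coordinate and of their sum. For non-negative sequences this implies convergence in $l_1$.

LEMMA 5. *Let $E\subset R^n\times R$ be convex and analytic, and let $\lambda',\lambda''$ denote the first two coordinates of $\lambda\in l_1$. There is a closed convex set $\Gamma\subset l_1^+\times R^n$ such that $E=\{(p,\lambda'-\lambda'');\ (\lambda,p)\in\Gamma\}$.*

*Proof.* Assume that $E$ is not empty, and let $K$ be the cone generated by $E\times\{1\}$. Choose a continuous map $\phi$ of $\mathcal N$ onto the set of unit vectors of $K$. Index the remaining coordinates of $\lambda$ by $\mathrm{Seq}$. Let $\Lambda\subset l_1^+$ be the closed cone defined by the equations $\lambda_s=2\sum_j\lambda_{sj}$.

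By Kolmogorov's extension theorem, each $\lambda\in\Lambda$ determines a finite measure $\mu_\lambda$ on $\mathcal N$ with $\mu_\lambda(\mathcal N_s)=2^{|s|}\lambda_s$. Every finite measure is obtained in this way. By Lemma 1, the affine map $\beta(\lambda)=\int\phi\,d\mu_\lambda$ carries $\Lambda$ onto $K$.

Every open subset of $\mathcal N$ is a disjoint union of sets $\mathcal N_s$. Hence convergence in $\Lambda$ implies weak convergence of the measures, by Fatou's lemma and the portmanteau theorem. Thus $\beta$ is continuous, and we may take

$$\Gamma=\{(\lambda,p);\ \lambda\in\Lambda,\ \beta(\lambda)=(p,\lambda'-\lambda'',1)\}.$$

**3. Programmes in Banach spaces.** As in **(14)**, let $X,Y$ and $Z,W$ be paired spaces. A *programme* $(A,P,Q,y_0,z_0)$ consists of a weakly continuous linear map $A:X\to Z$, weakly closed convex cones $P\subset X$ and $Q\subset Z$, and elements $y_0\in Y$ and $z_0\in Z$. Its *value* is

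$$M=\inf\{((x,y_0));\ x\in P,\ Ax-z_0\in Q\}.$$

The programme is *consistent* if such an $x$ exists; otherwise $M=+\infty$. The dual cones are denoted by $P^+$ and $Q^+$. The *dual value* is

$$v_0=\sup\{((z_0,w));\ w\in Q^+,\ y_0-A^*w\in P^+\},$$

which is $-M'$ in the notation of **(14)**.

A *family* is obtained by replacing $z_0$ with $z_p=z_0+p_1z_1+\dots+p_nz_n$, where $p\in R^n$. Its *value function* is $M(p)$. The *strict epigraph* of $f:R^n\to[-\infty,\infty]$ is the set $\{(p,r);\ f(p)<r\}$.

An *exact dual* for a family consists of a standard Borel space $\Omega$ and a Borel function $\Phi:R^n\times\Omega\to[-\infty,\infty]$ such that

$$M(p)=\sup_{\omega\in\Omega}\Phi(p,\omega)\quad\text{whenever }M(p)\text{ is finite}.$$

Constraints are expressed by the value $-\infty$. The definition is deliberately wide, and neither linearity nor attainment is required. The variable $\omega$ may be a vector in a separable Banach space, a functional on such a space, or a sequence of these.

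For the rest of this section $X$ is a separable Banach space with closed unit ball $B$, and $Y=X^*$. Consider the cone

$$G=\{(A^*w+y,\ t-((z_0,w)));\ w\in Q^+,\ y\in P^+,\ t\geqslant0\}\subset Y\times R.$$

Kretschmer's theorem on nets takes the following form **(14**, Lemmas 4 and 6, Theorem 2**)**: *for a consistent programme, $(y_0,-r)$ belongs to the weak-star closure of $G$ if and only if $r\leqslant M$.*

Following Banach **(3)**, put $G_0=G$. For an ordinal $\alpha>0$ let $G_\alpha$ consist of the weak-star limits of sequences in $\bigcup_{\beta<\alpha}G_\beta$. Put

$$v_\alpha=\sup\{r;\ (y_0,-r)\in G_\alpha\}.$$

For $\alpha=0$ this is the dual value. The first theorem records what standard arguments give.

THEOREM 1.

(a) *The strict epigraph of a value function is convex and analytic. It is an $F_\sigma$ set if $P\cap B$ is weakly compact.*

(b) *For a consistent programme, $v_\alpha\leqslant M$ for every $\alpha$, and $v_\alpha=M$ for some countable $\alpha$.*

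*Proof.* (a) The strict epigraph is the projection of the convex Borel set of triples $(x,p,r)$ such that $x$ is feasible for $p$ and $((x,y_0))<r$. Suppose that $P\cap B$ is weakly compact. Then the triples which also satisfy $\|x\|,|p|,|r|\leqslant k$ and $((x,y_0))\leqslant r-1/k$ form a weakly compact set for each $k$.

(b) The inequality follows from Kretschmer's theorem. The closed ball $B_k$ of radius $k$ in $Y\times R$ is weak-star compact and metrizable. Hence the increasing weak-star closed sets $\overline{G_\alpha\cap B_k}$ are constant from some countable $\alpha$ onward, for all integers $k$ at once. For this $\alpha$,

$$\overline{G_{\alpha+1}\cap B_k}=\overline{G_\alpha\cap B_k}\subset G_{\alpha+1}.$$

By the Krein–Šmulian theorem the convex set $G_{\alpha+1}$ is weak-star closed. Therefore $v_{\alpha+1}=M$.

Let $U$ be an analytic subset of the Euclidean unit circle. Define $f_U$ on $R^2$ to be $0$ on the open unit disc and on $U$, to be $1$ on the rest of the circle, and to be $+\infty$ elsewhere. Its strict epigraph is analytic. It is also convex, because every point of the circle is an extreme point of the closed disc.

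THEOREM 2. *Let $Z=W$ be a separable Hilbert space, and suppose that a family has the value function $f_U$, where $U$ is analytic and not Borel. Then the family has no exact dual. Moreover, for every countable ordinal $\alpha$ there is a $p$ with $M(p)=1$ and $v_\alpha(p)\leqslant0$.*

*Proof.* The complement $U'$ of $U$ in the circle is not analytic. If an exact dual existed, $U'$ would be the set of points $p$ of the circle for which $\Phi(p,\omega)>0$ for some $\omega$. That set is analytic.

The weak-star Borel structure of $Y\times R$ is standard. We show by induction that

$$\mathcal G_\alpha=\{(p,\eta);\ \eta\in G_\alpha(p)\}$$

is analytic for each countable $\alpha$. The set $\mathcal G_0$ is the image of $R^2\times Q^+\times P^+\times R_+$ under a Borel map. For $\alpha>0$, the pair $(p,\eta)$ belongs to $\mathcal G_\alpha$ if and only if there is a sequence $\eta_k\to\eta$ with $(p,\eta_k)\in\bigcup_{\beta<\alpha}\mathcal G_\beta$ for every $k$. Weak-star convergence of a sequence is a Borel condition, since it means boundedness together with convergence on a countable dense set. This completes the induction.

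Hence the set of points of the circle with $v_\alpha(p)>0$ is analytic. By Theorem 1(b) it is contained in $U'$, and so it is a proper subset of $U'$.

THEOREM 3. *For a closed convex cone $P$ in a separable Banach space $X$, paired with $X^*$, the following are equivalent.*

(a) *$P\cap B$ is weakly compact.*

(b) *For every programme with cone $P$, the weak-star closure of $G$ is its norm closure. Thus the nets may be replaced by norm convergent sequences.*

(c) *There is one countable ordinal $\alpha$ such that $v_\alpha=M$ for every consistent programme with cone $P$.*

(d) *Every family with cone $P$ has an exact dual.*

*If these conditions fail, then every function on $R^n$ with convex analytic strict epigraph is the value function of a family with cone $P$. One may take $Z=W=l_2$, $Q$ the positive cone, and $A$ compact.*

*Proof.* Assume (a). By the Krein–Šmulian theorem, $P$ is weak-star closed in $X^{**}$. A point outside the norm closure of $G$ is separated from $G$ by some $(\xi,t)\in X^{**}\times R$ which is non-negative on $G$. Since $G\supset P^+\times\{0\}$, the bipolar theorem gives $\xi\in P$. The separating functional is therefore weak-star continuous, and (b) follows. Condition (b) implies (c) with $\alpha=1$. Under (a) every value function is Borel, by Theorem 1(a), and (d) follows on taking $\Phi=M$.

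Now assume that (a) fails, and let $E$ be a convex analytic strict epigraph. Lemmas 4 and 5 give a closed convex set $\Gamma\subset P\times R^n$ and a functional $y_0\in X^*$ such that

$$E=\{(p,((x,y_0)));\ (x,p)\in\Gamma\}.$$

Since $X\times R^n$ is separable, $\Gamma$ is defined by countably many inequalities $f_k(x)\geqslant\zeta_k(p)$, with $f_k\in X^*$ and $\zeta_k$ affine. Scale them so that $\|f_k\|$ and the coefficients of $\zeta_k$ are at most $2^{-k}$ in absolute value. Put $Ax=(f_k(x))$ and $z_p=(\zeta_k(p))$. This proves the last statement. Applying it to $f_U$, we see from Theorem 2 that (c) and (d) fail.

**4. Continuous programmes with smooth data.** In this section $X$ is one of the spaces $L_1$, $C$, or $L_q$ $(1<q\leqslant\infty)$ on the unit interval. It is paired with $L_\infty$, with the space $BV$ of measures, or with $L_{q'}$, respectively, where $q'$ is the conjugate exponent. We take $Z=W=L_2$, and $P$ and $Q$ are the cones of non-negative functions.

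A *smooth programme of order $d$* is problem (1) with smooth $a,z:[0,1]\to R$ and $b,c:[0,1]\to R^d$. Thus

$$(Ag)(t)=\int_0^t c(t)\cdot b(s)\,g(s)\,ds.$$

Its *attainable set* consists of the states $x(1)$ produced by feasible controls. In a *smooth family* each of $z_0,\dots,z_n$ is smooth. After reversal of time, the example in **(14**, § 5.1**)** is the case $b=c=1$ with one additional scalar variable.

The construction of Lemma 5 does not apply here. It imposes a whole tree of equations, whereas a system of order $d$ carries only $d$ numbers from the past to the future. We shall use Lemma 3 instead, and let a single state variable search a tree for an infinite branch.

A *stage* on a closed interval $J$ consists of smooth functions $b,c:R\to R^d$ and $e:R\to R^m$ which vanish outside $J$. Let a parameter $p\in R^m$ and an entry state be given. A non-negative control $g$ *passes* the stage if the solution of $x'=bg$ satisfies

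$$c(t)\cdot x(t)+e(t)\cdot p\geqslant0\qquad(t\in J).$$

A stage can be transferred to another interval by an affine change of time. Finitely many stages on consecutive intervals form a stage. The controls which we construct will vanish at the ends of their intervals, so that they can be joined also when $X=C$.

Two kinds of stage are elementary. Let $\varphi\geqslant0$ be a non-zero smooth function supported in $J$.

A *move along a vector $u$* has $b=\varphi u$, $c=0$, and $e=0$. It adds $\lambda u$ to the state for some $\lambda\geqslant0$. Every such $\lambda$ is obtained from $\lambda$ times a fixed smooth control.

A *test* of a linear inequality $\ell(x,p)\geqslant0$ has $b=0$ and $c\cdot x+e\cdot p=\varphi\,\ell(x,p)$. It leaves the state constant and enforces the inequality; we use the zero control on it. An equation is tested as two inequalities. Since $\varphi$ may be taken as small as we please, countably many tests can be placed on disjoint intervals within one stage.

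A set $K\subset R^m$ is *$d$-representable* if there is a stage with $d$ state variables and the following properties.

(i) If a control passes the stage with entry and exit state $0$, then $p\in K$.

(ii) For every $p\in K$ there is such a control with $\|g\|_X\leqslant k|p|$, where $k$ is independent of $p$.

Such a set is necessarily a convex cone, and $d$ may always be increased.

Suppose that $d$ variables of a larger system have been set aside, and that $u$ is a linear function of the other variables and the parameters. To *run $K$ at $u$* is to test that these $d$ variables vanish, to perform on them the stage representing $K$ with $u$ substituted for its parameter, and to test again that they vanish. The other variables remain constant. The run can be passed only if $u\in K$. If $u\in K$ and the $d$ variables vanish at entry, it can be passed with a control of norm at most a constant times $|u|$.

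To *shrink* a stage by $\epsilon>0$ is to replace $(b,c,e)$ by $(\epsilon b,\epsilon c,\epsilon^3e)$. A control $g$ passes the original stage with trajectory $x$ if and only if $\epsilon g$ passes the shrunken stage with trajectory $\epsilon^2x$.

Finally, suppose that stages are indexed by a countable linearly ordered set $I$. Choosing them one at a time, we find disjoint closed intervals $J_i\subset(0,\frac12)$ arranged in the order of $I$. Place the $i$th stage on $J_i$, and suppose that the controls to be used there have norm at most $k_i|p|$. If $i$ is the $\nu$th element of an enumeration of $I$, shrink its stage by a number $\epsilon_i\leqslant2^{-\nu}$. Choose $\epsilon_i$ so small that $\epsilon_ik_i$, the new coefficients, and their first $\nu$ derivatives are all bounded by $2^{-\nu}$. The sums of the new coefficients are then smooth and vanish outside $\bigcup J_i$. The shrunken controls have a sum in $X$ of norm at most $|p|$. We say that the stages have been *assembled*.

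LEMMA 6.

(a) *Closed convex cones are $0$-representable. Linear inverse images and countable intersections of $d$-representable cones are $d$-representable.*

(b) *Let $H\subset R^m\times R^j_+$ be $d$-representable, and let $K$ be its projection on $R^m$. Suppose that, for some constant $k$, each $p\in K$ has a lift $(p,y)\in H$ with $|y|\leqslant k|p|$. Then $K$ is $(d+j)$-representable.*

*Proof.* (a) A closed convex cone is defined by countably many tests. For an inverse image, substitute the linear map for the parameter. For an intersection, run each cone at $p$ on the same $d$ variables, and assemble the runs.

(b) Introduce $j$ new variables $y$. Move along each of their unit vectors, run $H$ at $(p,y)$, and move along the negatives of these vectors.

The choice of the space of controls enters through the next lemma. The bound in it is independent of $\beta$, and this is essential.

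LEMMA 7. *Let $X=L_1$ or $C$. The cone*

$$D=\{(\alpha,\beta)\in R^2_+;\ \alpha=0\text{ or }\beta>0\}$$

*is $2$-representable, with controls of norm at most a constant times $\alpha$.*

*Proof.* Let $\varphi$ be smooth and supported in $[0,\frac12]$, with $0\leqslant\varphi\leqslant1$ and $\varphi=1$ on $[\frac18,\frac38]$. In both constructions the zero control will serve when $\alpha=0$ and $\beta\geqslant0$.

Suppose that $X=L_1$. On $[0,\frac12]$ take $b(t)=\varphi(t)\,(1,(t-\frac14)^2)$ and impose no constraint. Then test $x_1=\alpha$ and $x_2\leqslant\beta$, and move along $(-1,0)$ and $(0,-1)$. At time $\frac12$ both variables are non-negative, and $x_1>0$ implies $x_2>0$. Hence the stage can be passed only if $(\alpha,\beta)\in D$. If $\alpha,\beta>0$, use a control of integral $\alpha$ supported within a distance $\min(\frac18,\sqrt{\beta/\alpha})$ of $\frac14$. Each of the final moves has length at most $\alpha$.

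Suppose that $X=C$. Use one variable, with $b=\varphi$ on $[0,\frac12]$, and impose

$$x(t)\leqslant0\quad(\tfrac18<t<\tfrac14),\qquad x(t)+\beta\geqslant\alpha(t-\tfrac14)\quad(\tfrac14<t<\tfrac38).$$

The coefficients become smooth when each inequality is multiplied by a smooth function which is positive on its interval and zero elsewhere. Then test $\alpha\geqslant0$ and $\beta\geqslant0$, and move along $-1$. The first inequality forces $g=0$ on $[\frac18,\frac14]$. By continuity of $g$ we have $x(t)=o(t-\frac14)$, so $\beta=0$ implies $\alpha=0$. If $\alpha,\beta>0$, let $g$ vanish up to $\frac14$ and rise linearly to $\alpha$ in the time $\min(\frac18,\beta/\alpha)$. Let it remain at $\alpha$ until $\frac38$ and fall linearly to $0$ at $\frac12$. The inequalities hold, and the final move has length at most $\alpha$.

LEMMA 8. *Let $X=L_1$ or $C$, let $d\geqslant2$, and let $I$ be a countable linearly ordered set. For $i\in I$ let $H_i$ be a $d$-representable subset of $\{(p,\xi)\in R^m\times R;\ 0\leqslant\xi\leqslant|p|\}$. Let $H$ be the set of $p$ for which there are numbers $\xi_i$ such that $(p,\xi_i)\in H_i$ for all $i$ and the set $\{i;\ \xi_i>0\}$, possibly empty, has no least element. Then $H$ is $(d+2)$-representable.*

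*Proof.* Use variables $(x,r,w)\in R^d\times R\times R$, with $x$ set aside for runs. The $i$th stage consists of the following steps.

1. Test $r=0$.
2. Move along $(0,1,0)$.
3. Run $H_i$ at $(p,r)$.
4. Run $D$ at $(r,w)$.
5. Move along $(0,-1,1)$.
6. Test $r=0$.

A control which passes this stage has $x=0$ and $r=0$ at entry and at exit. It increases $w$ by a number $\xi_i$ with $(p,\xi_i)\in H_i$, and $\xi_i$ can be positive only if $w>0$ at entry. Conversely, from an entry state $(0,0,w)$ with $w\geqslant0$, any $\xi_i$ satisfying these two conditions is produced by a control of norm at most $k_i|p|$. By Lemma 7, $k_i$ does not depend on $w$.

Assemble these stages, and add a move along $(0,0,-1)$ on $[\frac12,1]$. Suppose that a control passes the whole from the entry state $0$. On $[0,\frac12]$ the function $bg$ is integrable and vanishes outside the intervals $J_i$. Hence the value of $w$ at the beginning of $J_i$ is

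$$w_i=\sum_{j<i}\epsilon_j^2\xi_j.\tag{3}$$

If $\xi_i>0$ then $w_i>0$, and so $\xi_j>0$ for some $j<i$. Thus $p\in H$.

Conversely, let the numbers $\xi_i$ show that $p\in H$, and define $w_i$ by (3). Then $\xi_i>0$ implies $w_i>0$. On $J_i$ use the control which passes the shrunken stage from $(0,0,w_i)$ and increases $w$ by $\epsilon_i^2\xi_i$. These controls have a sum in $X$ of norm at most $|p|$. The increment of the state over $J_j$ is $(0,0,\epsilon_j^2\xi_j)$, so the trajectory of the sum does enter $J_i$ at $(0,0,w_i)$. A final move of length $\sum\epsilon_i^2\xi_i\leqslant|p|$ returns the state to $0$.

The next lemma generates a convex analytic cone by operations which preserve convexity. For convex Borel sets a generation theorem by monotone limits is due to Preiss **(19)**.

LEMMA 9. *Let $X=L_1$ or $C$, and let $m\geqslant2$. Every analytic convex cone $S\subset R^m_+$ is $m(m+2)$-representable.*

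*Proof.* The cone $R^m_+$ is $0$-representable. By Lemma 3 it is enough to show that if $S\subset K\subset R^m_+$ and $K$ is $d$-representable, then $K'$ is $(d+m+2)$-representable.

For a linear form $\ell$ with rational coefficients in $[-1,1]$ put

$$E_\ell=\{y\in S;\ |y|=1,\ \ell(y)>0\},\qquad K^\ell=\{p\in K;\ \ell(p)\leqslant0\ \text{ or }\ F_K(p)\cap E_\ell\neq\emptyset\}.$$

Clearly $K'\subset K^\ell$. If $p\in K\setminus K'$, some linear form is positive at $p$ and non-positive on $S\cap F_K(p)$. Both properties persist if its coefficients are slightly decreased, since $S\subset R^m_+$. After scaling we obtain an $\ell$ with $p\notin K^\ell$. Hence $K'=\bigcap K^\ell$, and by Lemma 6(a) we need only represent each $K^\ell$.

If $E_\ell$ is empty, $K^\ell$ is the intersection of $K$ with a half-space. Otherwise let $\phi$ map $\mathcal N$ continuously onto $E_\ell$, and let $B_s$ be the closed convex hull of $\phi(\mathcal N_s)$. This is a compact subset of the simplex $\{y\geqslant0;\ |y|=1\}$, so the cone $R_+B_s$ is closed. For non-empty $s\in\mathrm{Seq}$ put

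$$H_s=\{(p,|y|);\ y\in K\cap R_+B_s,\ p-y\in K\},$$

and for the empty sequence put

$$H_\emptyset=\{(p,\xi);\ p\in K,\ \max(0,\ell(p))\leqslant\xi\leqslant|p|\}.$$

The function $|\cdot|$ is linear on $R^m_+$, and $|y|\leqslant|p|$ in the definition of $H_s$. By Lemma 6 all these cones are $(d+m)$-representable. Give $\mathrm{Seq}$ the Kleene–Brouwer order, and let $H$ be the cone furnished by Lemma 8. We show that $H=K^\ell$.

Let $p\in K^\ell$. If $\ell(p)\leqslant0$, take every $\xi_s=0$. Otherwise there are $\sigma\in\mathcal N$ and $\epsilon>0$ with $p-\epsilon\phi(\sigma)\in K$. Take $\xi_\emptyset=|p|$, take $\xi_s=\epsilon$ for the non-empty initial segments $s$ of $\sigma$, and take $\xi_s=0$ for the other $s$. The initial segments of $\sigma$ have no least element, so $p\in H$.

Let $p\in H$. Then $p\in K$, and we may assume that $\ell(p)>0$. Hence $\xi_\emptyset>0$, and there is an infinite descending sequence of non-empty $s$ with $\xi_s>0$. All of these belong to the tree

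$$\{s;\ F_K(p)\cap B_s\neq\emptyset\}.$$

This tree therefore has an infinite branch $\sigma$. Choose $y_k\in F_K(p)\cap B_{\sigma|k}$, where $\sigma|k$ is the initial segment of length $k$. By continuity of $\phi$, the points $y_k$ converge to $\phi(\sigma)$. Thus $\phi(\sigma)$ lies in the closed set $L_K(p)$. It also lies in $S\subset K$, so (2) gives $\phi(\sigma)\in F_K(p)$. Hence $p\in K^\ell$.

THEOREM 4. *Let $S\subset R^n$.*

(a) *If $X=L_1$ or $C$, then $S\times\{0\}$ is the attainable set of a smooth programme of some order $d\geqslant n$ if and only if $S$ is convex and analytic. The order $n+(n+3)^2$ always suffices.*

(b) *If $X=L_q$, $1<q\leqslant\infty$, the necessary and sufficient condition is that $S$ be a convex $F_\sigma$ set. The order $n+1$ suffices.*

*Proof.* An attainable set is a continuous linear image of a closed convex subset of $X$. In case (a) it is therefore convex and analytic. In case (b) the feasible controls of norm at most $k$ form a weak-star compact set on which $g\mapsto x(1)$ is continuous, so the attainable set is $\sigma$-compact.

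For the converse, adjoin a parameter whose value is fixed at $1$. Let $u$ be an affine function, with values in $R^n$, of some state variables and parameters. We construct a *check of $u\in S$*. This is a stage on fresh variables, initially zero, which leaves the state unchanged at exit and can be passed if and only if $u\in S$.

In case (a) let $K=\{(\tau p,\tau);\ \tau>0,\ p\in S\}\cup\{0\}$, and write $\mathbf 1=(1,\dots,1)$. The set

$$\hat S=\{(\rho,y,\tau)\in R_+\times R^n_+\times R_+;\ (y-\rho\mathbf 1,\tau)\in K\}$$

is an analytic convex cone. By Lemma 9 it is $(n+2)(n+4)$-representable. Now $(u,\tau)\in K$ if and only if $(\rho,u+\rho\mathbf 1,\tau)\in\hat S$ for some $\rho$, and one may then take $\rho=|u|$. By Lemma 6, $K$ is $(n+3)^2$-representable. The check is the run of $K$ at $(u,1)$.

In case (b) use one fresh variable $\rho$. Move so as to increase it, and test countably many affine inequalities which say that $(u,\rho)$ belongs to the closed convex set of Lemma 2. Then move so as to decrease $\rho$, and test $\rho=0$.

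To obtain the required programme, take $n$ state variables $u$. Move along each of their unit vectors and its negative, and then check $u\in S$.

Call a set *admissible* if it satisfies the condition of Theorem 4 for the space $X$ under consideration. The next theorem describes the value and the dual value together.

THEOREM 5. *Let $f$ and $h$ be functions from $R^n$ to $[-\infty,\infty]$.*

(a) *The function $f$ is the value function of a smooth family if and only if its strict epigraph is admissible.*

(b) *There is a smooth family whose dual is consistent and for which $M=f$ and $v_0=h$ if and only if the strict epigraph of $f$ is admissible, $h$ is convex and lower semicontinuous, and $-\infty<h\leqslant f$.*

*Proof.* The condition on $f$ is necessary by the proof of Theorem 1(a), with weak-star compactness when $X=L_q$. If the dual is consistent, $v_0$ is the supremum of a non-empty set of affine functions, and $v_0\leqslant M$. Thus the conditions on $h$ are necessary.

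Let $E$ be the strict epigraph of $f$, and suppose that it is admissible. Begin with moves in both directions in a state variable $r$, which is not changed afterwards. Let the cost function $a$ be the $r$-component of $b$, so that the cost of a control is the resulting value of $r$. A check of $(p,r)\in E$ now proves (a).

For (b), write $h=\sup h_k$ with countably many affine functions $h_k$, and assume first that $E$ is not empty. After the moves in $r$, use further moves to give arbitrary values to new variables $u\in R^{n+1}$ and $\rho\geqslant0$. Test $r\geqslant h_k(p)$ for all $k$, and check $u\in E$. Finally, for each coordinate $\delta$ of $u-(p,r)$, add a stage with $b=0$ and the constraint

$$\varphi(t)\,[\rho(t-t_0)^2-\delta(t-t_0)]\geqslant0,\tag{4}$$

where $0\leqslant\varphi\leqslant1$ and $\varphi(t_0)>0$. This constraint holds throughout the stage if and only if $\delta=0$. Since $h\leqslant f$, the cost $r$ is attainable for the parameter $p$ exactly when $(p,r)\in E$. Thus $M=f$.

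On the interval of the $k$th test we have $Ag=\varphi_k\int ag$ and $z_p=\varphi_kh_k(p)$, where $\varphi_k$ is the function used in that test. Let $w\geqslant0$ be supported there, with $\int\varphi_kw=1$. Then $A^*w=a$ and $\int z_pw=h_k(p)$. Hence the dual is consistent and $v_0\geqslant h$.

Suppose that $h(p)$ is finite. Take $r=h(p)$, fix any $u\in E$, and let $\rho$ be large. The corresponding control $g$ passes every stage except possibly those of the form (4), where the left side is at least $-\delta^2/(4\rho)$. For each dual feasible $w$ we obtain

$$h(p)=\int ag\geqslant\int(Ag)\,w\geqslant\int z_pw-O(1/\rho).$$

Letting $\rho\to\infty$ gives $v_0(p)\leqslant h(p)$.

If $E$ is empty, omit the check and use one stage (4) with $\delta=1$. The same argument applies.

COROLLARY 5.1. *Let $X=L_1$ or $C$. There is a smooth family with two parameters which is consistent on the closed unit disc, has a consistent dual, and has no exact dual. For every countable ordinal $\alpha$ this one family contains a programme with $M=1$ and $v_\alpha=0$.*

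*Proof.* Take $f=f_U$ with $U$ analytic and not Borel. Let $h$ be $0$ on the closed disc and $+\infty$ elsewhere. Apply Theorems 5(b) and 2, and note that $v_\alpha\geqslant v_0$.

COROLLARY 5.2. *Let $X=L_1$ or $C$. There is a smooth family with two parameters which admits no theorem of the alternative, in the following sense. For no standard Borel space $\Omega$ and Borel set $\mathcal C\subset R^2\times\Omega$ is it true that the programme with parameter $p$ is inconsistent exactly when $(p,\omega)\in\mathcal C$ for some $\omega$.*

*Proof.* Let $f$ be $0$ where $f_U=0$ and $+\infty$ elsewhere, with $U$ as above, and apply Theorem 5(a). The set of inconsistent parameters is not analytic, whereas the projection of $\mathcal C$ is.

**5. Examples.** 5.1. *Constant coefficients.* Bellman's problem is often posed with constant matrices and a variable right-hand side. With integrable controls, a theorem of the alternative is impossible in this class too. Let $\chi$ be the characteristic function of a measurable set. Let $\kappa(t)=0$ for $t\leqslant\frac34$ and $\kappa(t)=\int_{3/4}^t(1-s)\,ds$ for $t>\frac34$. Consider the system

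$$w\geqslant\kappa,\quad y\geqslant0,\quad w'\leqslant v,\quad w'+y\leqslant2\chi,\quad v-y\leqslant1-\chi,\quad v'\leqslant1-\chi.\tag{5}$$

The unknowns are the derivatives $w',v',y'\in L_1$, the initial values are zero, and the inequalities are required almost everywhere.

Choose disjoint closed intervals $J_s\subset(0,\frac12)$, $s\in\mathrm{Seq}$, arranged in the Kleene–Brouwer order. Given a tree $T$, call $[\frac12,1]$ and the intervals $J_s$ with $s\in T$ *active*. Let $\chi$ be $1$ on the right halves of the active intervals and $0$ elsewhere. We claim that (5) is consistent if and only if $T$ has an infinite branch.

Suppose that $T$ has no infinite branch and that a solution exists. Where $\chi=0$ we have $w'\leqslant-y\leqslant0$. Since $w(1)>0$, the function $w$ cannot vanish on all the active right halves. These are well-ordered, so there is a first one, $[t_0,t_1]$, on which $w$ is not identically zero. Then $w'\leqslant0$ almost everywhere on $[0,t_0]$, and so $w=0$ there. On the adjoining left half this forces $y=0$, whence $y(t_0)=0$. On $[t_0,t_1]$ we have $v\leqslant y$ and $v'\leqslant0$. Therefore $v\leqslant v(t_0)\leqslant0$ and $w'\leqslant0$ on that interval, a contradiction.

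Suppose that $T$ has an infinite branch. Choose active intervals $I_0=[\frac12,1],I_1,I_2,\ldots$, each to the left of the preceding one. On $I_k$ let $v$ be the distance to the nearer end. On the right half put $y=v$ and $w'=v$. On the left half let $y$ vanish until shortly before the midpoint and then rise linearly to meet $v$, and put $w'=-y$. Outside these intervals put $v=y=w'=0$. The functions $v$ and $y$ are absolutely continuous, since the lengths of the $I_k$ are summable. Make each rise so short that the decrease of $w$ on the left half of $I_k$ does not exceed its increase on the right half of $I_{k+1}$. Then $w\geqslant\kappa$, and the other inequalities in (5) are immediate.

The map $T\mapsto\chi$ is continuous into $L_2$. Hence, for the fixed operator in (5), the inconsistent right-hand sides form a non-analytic subset of $L_2^6$. They cannot be characterized as in Corollary 5.2.

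5.2. *The set of duality gaps.* For a smooth family with $X=L_1$ or $C$, consider the set $\{p;\ v_0(p)<M(p)\}$. Its complement is the intersection over rational $r$ of the sets $\{v_0\geqslant r\}\cup\{M<r\}$, and is therefore analytic. Conversely, the construction in Corollary 5.1, applied to an arbitrary analytic $U$, shows that every subset of the circle with analytic complement is the set of gaps of such a family.

Consider now the assertion that, in every such family, the set of gaps is either countable or contains a non-empty perfect set. By the preceding paragraph it is equivalent to the perfect set property for complements of analytic sets. This property fails under the axiom of constructibility, and it holds after the Lévy collapse of an inaccessible cardinal **(9**, Chapters 25 and 26**)**. If the existence of an inaccessible cardinal is consistent, the assertion is therefore independent of the usual axioms of set theory.

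## References

**1.** F. Albiac and N. J. Kalton, *Topics in Banach space theory* (New York, 2006).

**2.** E. J. Anderson and P. Nash, *Linear programming in infinite-dimensional spaces* (Chichester, 1987).

**3.** S. Banach, *Théorie des opérations linéaires* (Warsaw, 1932).

**4.** R. Bellman, *Dynamic programming* (Princeton, 1957).

**5.** D. P. Bertsekas and S. E. Shreve, *Stochastic optimal control: the discrete time case* (New York, 1978).

**6.** J. M. Borwein and H. Wolkowicz, *Regularizing the abstract convex program*, J. Math. Anal. Appl., *83* (1981), 495–530.

**7.** E. Casini, E. Miglierina, I. A. Polyrakis, and F. Xanthos, *Reflexive cones*, Positivity, *17* (2013), 911–933.

**8.** R. J. Duffin, *Infinite programs*, in *Linear inequalities and related systems* (Princeton, 1956), 157–170.

**9.** T. Jech, *Set theory*, third edition (Berlin, 2003).

**10.** R. Kaufman, *Topics on analytic sets*, Fund. Math., *139* (1991), 215–229.

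**11.** A. S. Kechris, *Classical descriptive set theory* (New York, 1995).

**12.** A. S. Kechris and A. Louveau, *Descriptive set theory and the structure of sets of uniqueness* (Cambridge, 1987).

**13.** V. Klee, *Some characterizations of convex polyhedra*, Acta Math., *102* (1959), 79–107.

**14.** K. S. Kretschmer, *Programmes in paired spaces*, Can. J. Math., *13* (1961), 221–238.

**15.** N. Levinson, *A class of continuous linear programming problems*, J. Math. Anal. Appl., *16* (1966), 73–83.

**16.** M. Liu and G. Pataki, *Exact duals and short certificates of infeasibility and weak infeasibility in conic linear programming*, Math. Programming, *167* (2018), 435–480.

**17.** M. I. Ostrovskii, *Weak\* closures and derived sets for convex sets in dual Banach spaces*, Studia Math., *268* (2023), 291–310.

**18.** C. Pouchol, E. Trélat, and C. Zhang, *Constructive reachability for linear control problems under conic constraints*, arXiv:2405.07684 (2024).

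**19.** D. Preiss, *The convex generation of convex Borel sets in Banach spaces*, Mathematika, *20* (1973), 1–3.

**20.** M. V. Ramana, *An exact duality theory for semidefinite programming and its complexity implications*, Math. Programming, *77* (1997), 129–162.

**21.** E. Shindin and G. Weiss, *Symmetric strong duality for a class of continuous linear programs with constant coefficients*, SIAM J. Optim., *24* (2014), 1102–1121.

**22.** W. F. Tyndall, *A duality theorem for a class of continuous linear programming problems*, J. Soc. Indust. Appl. Math., *13* (1965), 644–666.

**23.** C. Zălinescu, *On the lower semicontinuity and subdifferentiability of the value function for conic linear programming problems*, arXiv:2205.09561 (2022).
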